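# A short proof of Rudelson's $\ell_1$ lower estimate for subgaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $N\times n$ matrix, $N\ge n$, with i.i.d. centered subgaussian entries of variance 1. For $n<N<2n$, Rudelson proved a lower estimate for $\min_{\|x\|_2=1}\|Ax\|_1$ that is polynomial in $\delta=(N-n)/n$ and holds with probability close to 1. We give a short, self-contained proof of his theorem at full strength. The main observation is that a shortest integer vector almost annihilated by $A$ obeys a strong small ball estimate, unless it is exponentially long or $A$ has atypically large norm. One sum over integer points then replaces the decomposition of the sphere and the $\varepsilon$-net arguments.

**Résumé.** *Une preuve courte de la minoration $\ell_1$ de Rudelson pour les matrices sous-gaussiennes.* Nous redémontrons la minoration de $\min_{\|x\|_2=1}\|Ax\|_1$ due à Rudelson, pour une matrice $A$ de taille $N\times n$, $n<N<2n$, à coefficients i.i.d. sous-gaussiens, centrés et de variance 1. Une seule somme sur les points entiers remplace la décomposition de la sphère et les $\varepsilon$-réseaux.

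## Version française abrégée

Sous les hypothèses du résumé, posons $\delta=(N-n)/n$. Nous démontrons l'inégalité (2) ci-dessous pour $0<t\le\bar c\delta$. Supposons que la norme de $A$ soit d'ordre typique, et considérons un plus court vecteur entier presque annulé par $A$. Par minimalité, ses petits multiples restent loin de $\mathbb Z^n$. Si sa longueur ne dépasse pas $e^{cn}$, on en tire une estimation de petite boule (Lemme 3.3). Celle-ci montre qu'un tel vecteur n'existe qu'avec une probabilité exponentiellement petite (Proposition 3.4). On conclut par le même lemme et par l'argument des points extrémaux de Rudelson.

## 1. Introduction

Let $\beta$ be a real random variable with mean 0 and variance 1 that is subgaussian: $\mathbb P(|\beta|>s)\le b_1e^{-b_2s^2}$ for all $s>0$. Throughout, $A$ is an $N\times n$ matrix of independent copies of $\beta$, with $N\ge n$. All constants are positive and depend only on $b_1,b_2$. Those written $C,c$ need not be the same at each occurrence. The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$.

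Lower estimates for $A$ on the unit sphere become harder as $\delta=(N-n)/n$ decreases. The range $\delta\ge c/\log n$ was treated in [9]. For sign matrices, estimates polynomial in $\delta$ were obtained in [1] for small $\delta\ge Cn^{-1/6}\log n$. Rudelson [10, Theorem 1.1] proved a polynomial estimate for $\|Ax\|_1$ whenever $n<N<2n$. Rudelson and Vershynin [12,13] later found the sharp estimate for $s_n(A)$. Combined with $\|\cdot\|_1\ge\|\cdot\|_2$, it recovers the theorem of [10] only when $N-n=O(\sqrt n)$.

This Note gives a short proof of Rudelson's theorem in the following form.

**Theorem 1.1.** *Let $N\ge n$ and $m=N-n+1$. Let $A$ be an $N\times n$ matrix with i.i.d. centered subgaussian entries of variance 1. For every $t>0$,*
$$
\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_1\le tm\big)\le Ce^{-cn}+\Big(\frac{C_0tN}{m}\Big)^m. \tag{1}
$$
*In particular, if $n<N<2n$, $\delta=(N-n)/n$ and $\bar c=1/(2C_0)$, then for $0<t\le\bar c\delta$,*
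$$
\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_1<t\delta n\big)\le Ce^{-cn}+\Big(\frac{t}{\bar c\delta}\Big)^{\delta n}. \tag{2}
$$

Inequality (2) follows from (1) because $m=\delta n+1$ and $N/m\le2/\delta$. It is the main theorem of [10], where $t\ge Cn^{-3/2}$ is also assumed. Our contribution is the proof, and we do not claim the estimates as new.

The proof in [10] splits the sphere into concentrated vectors, vectors of singular profile and vectors of regular profile. For each class it imports an estimate from the author's work on square matrices. The simplest earlier proof we know is in Rudelson's lecture notes [11, Section 8]. It relies on the structure theory of [12], developed in Sections 4–7 of those notes. That theory requires:

- a net argument for compressible vectors;
- a spreading lemma and a lower bound on the least common denominator (LCD) for incompressible vectors;
- a small ball estimate in terms of the LCD;
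- a net and a union bound for each level set of the LCD.

We keep only the small ball estimate. The other three steps are replaced by the short comparison that opens the proof of Lemma 3.3 and by the sum in Proposition 3.4. The only outside result used for Theorem 1.1 is that sums of independent centered subgaussian variables are subgaussian.

Several ingredients are borrowed. The reduction to finitely many vectors (Lemma 2.3) and the final conditioning are from [10]. The Fourier computation follows the method of Esseen [2] and Halász [5], in the form developed in [3,12,13] and [11, Theorem 6.2]. Condition (5) below is a lower bound on the LCD of [12,13], where integer points serve to build nets. Proposition 3.4 is a variant of the structure theorems of those papers; see also [4, Lemma 2.5].

The closest precursor of our approach is due to Jain [6, Proposition 4.3]. Following Tao and Vu [14], he reduces the invertibility of square sign matrices to a statement about integer vectors, with a threshold like that of Definition 3.2. He then separates sparse from non-sparse vectors and applies a counting theorem over $\mathbb F_p$, which leads to an error term $\exp(-n^c)$. The step we have not found elsewhere is to pass to a *shortest* such integer vector and treat all lengths in a single sum.

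## 2. Singular values and sections of the octahedron

We first recall how Theorem 1.1 is applied in [10]. Write $q(t)=Ce^{-cn}+(C_0tN/m)^m$. The inequality $\|Ax\|_1\le\sqrt N\|Ax\|_2$ gives the first consequence.

**Corollary 2.1.** *Under the assumptions of Theorem 1.1, $s_n(A)>tm/\sqrt N$ with probability at least $1-q(t)$.*

Taking $N=n$ and $t\to0$ shows that $A$ is singular with probability at most $Ce^{-cn}$. For sign matrices such a bound was first proved by Kahn, Komlós and Szemerédi [7].

Kashin [8] showed that the octahedron $B_1^N$ has sections of proportional dimension at bounded distance from a Euclidean ball. To estimate the section spanned by the columns of $A$, combine (1) with the standard bound $\mathbb P(s_1(A)>C\sqrt N)\le e^{-cN}$ [13, Proposition 2.3].

**Corollary 2.2.** *Under the assumptions of Theorem 1.1, with probability at least $1-q(t)-e^{-cN}$,*
$$
\|z\|_1\le\sqrt N\|z\|_2\le\frac{CN}{tm}\|z\|_1\qquad\text{for all }z\in A\mathbb R^n .
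$$

The proof of Theorem 1.1 uses a version of the extreme point argument of [10]. For $I\subset\{1,\dots,N\}$, let $A_I$ consist of the rows of $A$ indexed by $I$. For $|I|=n-1$, choose a unit vector $x_I\in\ker A_I$ as a measurable function of $A_I$ alone. For instance, project the standard basis onto $\ker A_I$ and normalize the first nonzero vector obtained.

**Lemma 2.3.** *For every realization of $A$,*
$$
\min_{x\in S^{n-1}}\|Ax\|_1=\min_{|I|=n-1}\|Ax_I\|_1 .
$$

*Proof.* If $\operatorname{rank}A<n$, choose $I$ so that the rows of $A_I$ span the row space of $A$. Then $Ax_I=0$.

Otherwise let $x$ be a minimizer, so that $Ax\ne0$. Suppose that the rows orthogonal to $x$ do not span $x^\perp$, and take $v\in x^\perp\setminus\{0\}$ orthogonal to all of them. The function $s\mapsto\|A(x+sv)\|_1$ is affine near 0, so it is at most $\|Ax\|_1$ for some $s\neq0$. Since $\|x+sv\|_2>1$, this contradicts minimality. Hence some $n-1$ rows span $x^\perp$, and for their index set $x_I=\pm x$. ∎

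## 3. Proof of Theorem 1.1

Let $\beta_1,\beta_2,\dots$ be independent copies of $\beta$. There is a constant $b\ge1$ such that every finite sum $S=\sum_jx_j\beta_j$ with $\sum_jx_j^2=1$ satisfies
$$
\mathbb E\,e^{S^2/b^2}\le2,\qquad\text{and hence}\qquad \mathbb ES^4\le2b^4 \tag{3}
$$
(see, e.g., [11, Theorems 3.2 and 3.3]). Put $K=2b$ and $\kappa=1/(3b^2)$. Let $\Omega_0$ be the event that $\|Az\|_1\le KN\|z\|_2$ for all $z\in\mathbb R^n$. We begin with two routine estimates.

**Lemma 3.1.** *We have $\mathbb P(\Omega_0^c)\le e^{-N}$. For each fixed $y\ne0$,*
$$
\mathbb P\big(\|Ay\|_1\le\kappa N\|y\|_2\big)\le e^{-\kappa^2N/2}.
$$

*Proof.* By duality, $\Omega_0$ fails only if $\|A^T\varepsilon\|_2>KN$ for some $\varepsilon\in\{-1,1\}^N$. The $n$ coordinates of $A^T\varepsilon/\sqrt N$ are independent and satisfy (3). Markov's inequality gives $\mathbb P(\Omega_0^c)\le2^N2^ne^{-4N}\le e^{-N}$.

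Next let $\|y\|_2=1$, and let $S$ be a coordinate of $Ay$. Hölder's inequality $1=\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ gives $\mathbb E|S|\ge2\kappa$. Therefore
$$
\mathbb Ee^{-\kappa|S|}\le1-\kappa\,\mathbb E|S|+\kappa^2/2\le e^{-3\kappa^2/2}.
$$
By independence and Markov's inequality, $\mathbb P(\|Ay\|_1\le\kappa N)\le e^{\kappa^2N}e^{-3\kappa^2N/2}$. ∎

Let $\rho>0$ be a parameter. It will be chosen as a small multiple of $\sqrt n$.

**Definition 3.2.** A vector $y\in\mathbb R^n$ is *almost null* for $A$ if $y\neq0$ and
$$
\|Ay\|_1\le\kappa N\min(\|y\|_2,\rho).
$$

We measure small ball probabilities by the nonrandom function
$$
F(y)=\mathbb E\exp\Big(-\frac1\rho\Big|\sum_{j=1}^ny_j\beta_j\Big|\Big).
$$
For a fixed vector $y$ and a fixed set $J$ of rows, Markov's inequality gives
$$
\mathbb P\big(\|A_Jy\|_1\le\rho|J|\big)\le\big(eF(y)\big)^{|J|}. \tag{4}
$$

The next lemma will be used twice. It is essential that its constants do not depend on $\rho$.

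**Lemma 3.3.** *There are constants $a>0$, $B\ge1$ and $L\ge4$ such that the following holds for every $\rho\ge B$, with $R=e^{a\rho^2}$. Fix a realization of $A$ in $\Omega_0$. Suppose that $y\in\mathbb R^n$ is almost null, that $\|y\|_2\le R$, and that no almost null vector in $\mathbb Z^n$ is strictly shorter than $y$. Then*
$$
F(y)\le L\rho/\|y\|_2 .
$$

*Proof.* Since $F\le1$, we may assume that $\|y\|_2\ge4\rho$. Put $\gamma=\kappa/(4K)<1/2$. We claim that
$$
\operatorname{dist}(uy,\mathbb Z^n)\ge\gamma\min(\|uy\|_2,\rho)\qquad\text{for }|u|\le1/4, \tag{5}
$$
where the distance is Euclidean. Let $\mu=\min(\|uy\|_2,\rho)$, and note that $|u|\rho\le\mu/4$. Suppose that $\|p-uy\|_2<\gamma\mu$ for some $p\in\mathbb Z^n$. Then $0<\frac12\|uy\|_2\le\|p\|_2<\|y\|_2$, and
$$
\|Ap\|_1\le|u|\,\|Ay\|_1+KN\gamma\mu\le\tfrac12\kappa N\mu\le\kappa N\min(\|p\|_2,\rho).
$$
So $p$ is almost null and shorter than $y$. This contradiction proves (5).

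It remains to turn (5) into a bound on $F(y)$. Let $\xi=\beta_1-\beta_2$ and $B=5b^2$. Then $\mathbb E\xi^4=2\,\mathbb E\beta^4+6\le B^2/2$ and
$$
2=\mathbb E\xi^2\le1+B^2\,\mathbb P(1\le|\xi|\le B)+\mathbb E\xi^4/B^2 .
$$
Hence $\mathbb P(1\le|\xi|\le B)\ge1/(2B^2)$.

The characteristic function $\varphi$ of $\beta$ satisfies $|\varphi(s)|^2=\mathbb E\cos(s\xi)$. We use the elementary inequalities $|\varphi|\le e^{-(1-|\varphi|^2)/2}$ and $1-\cos2\pi v\ge8\operatorname{dist}(v,\mathbb Z)^2$. For $|\theta|\le1$ we get
$$
\prod_{j=1}^n\Big|\varphi\Big(\frac{\theta y_j}\rho\Big)\Big|
\le\exp\Big(-4\,\mathbb E\operatorname{dist}\Big(\frac{\theta\xi}{2\pi\rho}\,y,\ \mathbb Z^n\Big)^2\Big)
\le\exp\Big(-a\min\Big(\frac{\theta^2\|y\|_2^2}{\rho^2},\ \rho^2\Big)\Big),
$$
where $a=\gamma^2/(2\pi^2B^2)$. In the second step we restricted the expectation to $1\le|\xi|\le B$, where (5) applies because $B\le\rho$.

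Finally, the function
$$
h(s)=\int_{-1}^1(1-|\theta|)^2e^{i\theta s}\,d\theta=\frac{4(s-\sin s)}{s^3},\qquad h(0)=\frac23,
$$
is continuous and strictly positive, and $h(s)\sim4/s^2$ at infinity. Thus $e^{-|s|}\le C_1h(s)$ for an absolute constant $C_1$. Substitute $s=\sum_jy_j\beta_j/\rho$ and take expectations:
$$
F(y)\le C_1\int_{-1}^1\prod_{j=1}^n\Big|\varphi\Big(\frac{\theta y_j}\rho\Big)\Big|\,d\theta
\le C_1\Big(\sqrt{\frac\pi a}\,\frac{\rho}{\|y\|_2}+\frac2R\Big).
$$
Since $1/R\le\rho/\|y\|_2$, the lemma follows. ∎

We now choose $\rho$. Put $\eta=\kappa^2/6$, define the constant $r>0$ by
$$
e^{-3\eta}+eLr\sqrt{\pi/\eta}=e^{-2\eta}, \tag{6}
$$
and set $\rho=r\sqrt n$, so that $R=e^{ar^2n}$. We may assume that $\rho\ge B$, since for bounded $n$ inequality (1) holds once $C$ is large enough.

**Proposition 3.4.** *Let $\mathcal G$ be the event that $\Omega_0$ holds and no $p\in\mathbb Z^n$ with $\|p\|_2\le R$ is almost null. Then $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.*

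*Proof.* List the nonzero integer vectors of length at most $R$ as $p_1,\dots,p_M$, in order of nondecreasing length. Here $M\le(3R)^n$. Write $d_k=\|p_k\|_2$. Since $\sum_{j\in\mathbb Z}e^{-\lambda j^2}\le1+\sqrt{\pi/\lambda}$ for $\lambda>0$,
$$
k\le\sum_{p\in\mathbb Z^n}\exp\Big(\eta n\Big(1-\frac{\|p\|_2^2}{d_k^2}\Big)\Big)\le e^{\eta n}\Big(1+d_k\sqrt{\frac{\pi}{\eta n}}\Big)^n. \tag{7}
$$

Let $\Omega_k$ be the event that $\Omega_0$ holds and $p_k$ is the first almost null vector in the list. If $\Omega_k$ is nonempty, then Lemma 3.3, applied to any one realization in it, gives $F(p_k)\le L\rho/d_k$. This is an inequality between nonrandom numbers, so it can be inserted in (4) with $J=\{1,\dots,N\}$. Together with Lemma 3.1 and $N\ge n$, this yields, for every $k$,
$$
\mathbb P(\Omega_k)\le\min\big(e^{-3\eta},\ eL\rho/d_k\big)^n. \tag{8}
$$
Multiply (7) by (8), using $(1+s)\min(v,w)\le v+sw$ for $s\ge0$. The length $d_k$ cancels, and (6) gives
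$$
k\,\mathbb P(\Omega_k)\le e^{\eta n}\big(e^{-3\eta}+eLr\sqrt{\pi/\eta}\big)^n=e^{-\eta n}.
$$
Consequently,
$$
\mathbb P(\mathcal G^c)\le e^{-N}+e^{-\eta n}\sum_{k=1}^M\frac1k\le e^{-N}+Cn^2e^{-\eta n}\le Ce^{-cn}.\qquad∎
$$

*End of the proof of Theorem 1.1.* Put $C_0=e^2L/\kappa$ and $t_0=\kappa\rho/R$. Suppose first that $t_0\le t\le\kappa$. For $|I|=n-1$ let $y_I=(\kappa\rho/t)\,x_I$, so that $\rho\le\|y_I\|_2\le R$.

Assume that $\mathcal G$ holds and that $\|Ax\|_1\le tm$ for some unit vector $x$. By Lemma 2.3, $\|Ay_I\|_1\le\kappa\rho m$ for some $I$. This $y_I$ is almost null, and on $\mathcal G$ no shorter integer vector is. Lemma 3.3 therefore shows that
$$
F(y_I)\le Lt/\kappa\qquad\text{and}\qquad\|A_{I^c}\,y_I\|_1\le\rho m. \tag{9}
$$

For a fixed $I$, the vector $y_I$ and the first condition in (9) depend only on $A_I$. The $m$ rows of $A_{I^c}$ are independent of $A_I$. Conditioning on $A_I$ and applying (4), we see that (9) has probability at most $(eLt/\kappa)^m$. There are $\binom Nm\le(eN/m)^m$ sets $I$, so
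$$
\mathbb P\big(\exists x\in S^{n-1}:\ \|Ax\|_1\le tm\big)\le\mathbb P(\mathcal G^c)+\Big(\frac{C_0tN}m\Big)^m .
$$
By Proposition 3.4, this is (1).

For $t>\kappa$ the right side of (1) exceeds 1. Thus (1) holds for all $t\ge t_0$. For $t<t_0$ the probability is no larger than at $t_0$. Since $N/m\le n$, it is at most
$$
Ce^{-cn}+\min\big(1,(C_0t_0n)^m\big)\le Ce^{-cn}+C_0\kappa r\,n^{3/2}e^{-ar^2n}.
$$
The last term is absorbed into the first after adjusting $C$ and $c$. ∎
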